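\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{condition}[thm]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of FDR control for outlier detection with SLOPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers in a high-dimensional linear regression can be detected by giving
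each observation its own intercept and penalizing the intercepts with a
sorted-$\ell_1$ norm (SLOPE). Virouleau, Guilloux, Ga\"iffas and Bogdan proved
that this method asymptotically controls the False Discovery Rate (FDR), with
a power tending to one. We give a short proof of their theorem, which treats
their three procedures together. First, a rescaling of the basic inequality
bounds the error of the fitted values in sup-norm. Second, the selected set is
squeezed between the set of true outliers and the rejection set of an oracle
Benjamini--Hochberg procedure. No resolvent set, reduced problem or dual
certificate is needed, and the only non-elementary tool is the Gaussian
Poincar\'e inequality. The proof gives a non-asymptotic statement and uses
fewer hypotheses than the original one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A few corrupted observations are enough to ruin a least-squares fit, and in
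many applications these observations are of interest in themselves. Finding
them is a multiple testing problem with one hypothesis per observation. The
usual error criterion for such a problem is the False Discovery Rate of
Benjamini and Hochberg~\cite{BH}. Their procedure (BH) would apply directly if
the regression coefficients were known. The difficulty is that these
coefficients must be estimated from the corrupted sample.

Penalized methods perform the two tasks at once. She and Owen~\cite{SO} use
thresholding rules for this purpose, and Nguyen and Tran~\cite{NT} use two
$\ell_1$ penalties. The sorted-$\ell_1$ penalty of Bogdan et
al.~\cite{B13,B15} is a natural alternative, since it controls the FDR in
regression with an orthogonal design. Virouleau, Guilloux, Ga\"iffas and
Bogdan~\cite{V} applied it to outliers. Their main theorem
\cite[Theorem~4.1]{V} gives asymptotic FDR control and full power, with no
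orthogonality assumption on the covariates. The purpose of this paper is to
prove that theorem in a simpler way.

\section{Contributions of the paper}
\label{sec:contrib}

We observe
\begin{equation}
y=X\beta^\star+\mu^\star+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where the matrix $X\in\R^{n\times p}$ is deterministic and $\sigma>0$ is
known. The outliers are the elements of $S=\supp(\mu^\star)$.

\subsection{Related works}
\label{sub:related}

The proof in~\cite{V} follows the method of Su and Cand\`es~\cite{SC}. It
enlarges $S$ to a resolvent set, by adding the indices of the largest noise
terms, and solves a reduced problem on that set. Three estimation theorems,
one for each penalty on $\beta$, are proved for such reduced problems. They
rely on a cone condition for the pair $(\beta,\mu)$, on mutual incoherence,
and on a deviation bound of Bellec, Lecu\'e and
Tsybakov~\cite[Theorem~4.1]{BLT}. A dual certificate then shows that the
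reduced solution solves the full problem. This last step imports a
majorization result for Gaussian order statistics \cite[Lemma~A.9]{SC}.

We know of no other proof of the theorem. Kos and Bogdan~\cite{KB} study the
FDR of SLOPE in regression with a Gaussian design, again through resolvent
sets. Later work on penalized regression with corrupted responses, such as
\cite{DT,T,MNW}, concerns rates of estimation.

The tools that we use are known, and we prove the versions that we need.
Lemma~\ref{lem:norm} is a variant of an inequality from~\cite{BLT}.
Lemma~\ref{lem:support} is an easy part of the description of the support of
SLOPE \cite[Theorem~3.2]{KB}. For orthogonal designs, SLOPE is compared with
BH in \cite[Proposition~1.2]{B13}, and the device of treating the true signals
as infinite appears in \cite[Section~4.3]{HWB}. Lemma~\ref{lem:BH} is the BH
theorem, in the language of self-consistent sets of Blanchard and
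Roquain~\cite{BR}, with the usual leave-one-out proof (see~\cite{BY}). It
contains the inequality of Simes~\cite{Si}. In Lemma~\ref{lem:noise}, the use
of an exponential moment and the idea of improving a bound of constant
probability by Gaussian concentration come from~\cite{BLT,BT}. Finally,
shrinking the error vector into a neighborhood of zero is a standard convexity
argument, see van de Geer~\cite{vdG} and, for Huber regression, Sun, Zhou and
Fan~\cite{SZF}.

\subsection{Main contributions}

For weights $v_1\ge\dots\ge v_m\ge0$ and $x\in\R^m$, write
$J_v(x)=\sum_jv_j\abs{x}_{(j)}$, where $\abs{x}_{(j)}$ is the $j$-th largest
of the numbers $\abs{x_i}$. We study any measurable choice of
\begin{equation}
\label{eq:est}
(\hat\beta,\hat\mu)\in\argmin_{\beta\in\R^p,\ \mu\in\R^n}
\Big\{\norm{y-X\beta-\mu}_2^2+2J_{\tilde w}(\beta)+2J_w(\mu)\Big\}.
\end{equation}
The weights $\tilde w$ are specified in Section~\ref{sec:bound}. The weights
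$w$ are inflated BH thresholds: for fixed $q\in(0,1)$, $\epsilon>0$ and
$\rho\ge1$, and with $\Phi$ the standard normal distribution function,
\begin{equation}
w_i=\rho(1+\epsilon)\tau_i,\qquad
\tau_i=\sigma\Phi^{-1}\Big(1-\frac{iq}{2n}\Big).
\end{equation}
The inflation leaves a margin which does not depend on $n$:
\begin{equation}
\label{eq:margin}
w_i\ge\tau_i+2\delta\quad\text{for all }i,\qquad\text{where }
\delta=\frac{\epsilon\tau_n}{2}=\frac{\epsilon\sigma}{2}\Phi^{-1}(1-q/2).
\end{equation}
Our contribution is to show that the theorem follows from using this margin
twice.
\begin{enumerate}
\item Shrink the error $(\hat\beta-\beta^\star,\hat\mu-\mu^\star)$ to a vector
$(b,u)$ with $\norm{Xb}_\infty\le\delta$. The margin then absorbs the cross
term $2\ip{Xb}{u}$, which is the only link between the two parameters. What
remains bounds $\norm{b}_1$, and shows that with high probability no shrinking
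was needed.
\item Once $\norm{X(\hat\beta-\beta^\star)}_\infty\le\delta$, the margin
forces each false discovery $i$ to satisfy $\abs{\xi_i}\ge\tau_R$, where $R$
is the number of discoveries. An oracle BH procedure therefore makes all these
discoveries too.
\end{enumerate}
The first step replaces the three estimation theorems, the joint cone and the
incoherence condition. The second replaces the resolvent set, the reduced
problem, the dual certificate and the result on order statistics. The BH
theorem serves in both steps: it bounds the noise in the first and the FDR in
the second.

Sections~\ref{sec:bound} and~\ref{sec:fdr} state the results of the two steps.
Appendices~\ref{app:tech} and~\ref{app:gauss} contain four short lemmas, and
the two theorems are proved in Appendices~\ref{app:bound} and~\ref{app:fdr}.

\section{Upper bound for the estimation of
\texorpdfstring{$X\beta^\star$}{the regression function}}
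\label{sec:bound}

We write $\abs{x}_0$ for the number of non-zero entries of a vector $x$.

\begin{ass}
\label{ass:main}
We have $\abs{\beta^\star}_0\le k$ and $\abs{\mu^\star}_0\le s$, for integers
$1\le k\le p$ and $1\le s\le n$. The columns of $X$ have Euclidean norm one,
and all its entries satisfy $\abs{x_{i,j}}\le M/\sqrt n$.
\end{ass}

As in~\cite{V}, the vector $\beta$ receives no penalty (NO), an $\ell_1$
penalty (L1) or a sorted-$\ell_1$ penalty (SL1). Table~\ref{tab:cases} defines
the weights $\tilde w$, a rate $D$ and a remainder $\eta$ in each case.

\begin{table}[htbp]
\centering
\caption{The three procedures.}
\label{tab:cases}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Case & $\tilde w_j$ & $D$ & $\eta$\\
\midrule
NO & $0$ & $p\vee s\log(2en/s)$ & $pD/n$\\[2pt]
L1 & $4\sigma\sqrt{\log p}$, with $p\ge8$
   & $k\log p\vee s\log(2en/s)$ & $D/\sqrt n$\\[2pt]
SL1 & $\tilde\rho\sigma\sqrt{\log(2p/j)}$, with $\tilde\rho\ge2\sqrt3$
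   & $k\log(2ep/k)\vee s\log(2en/s)$ & $D/\sqrt n$\\
\bottomrule
\end{tabular}
\end{table}

Put $\Lambda=(\sum_{i\le s}w_i^2)^{1/2}$ and
$\tilde\Lambda=(\sum_{j\le k}\tilde w_j^2)^{1/2}$. We need a weighted
restricted eigenvalue condition, of the type introduced in~\cite{BLT}. It
involves $X$ alone, and in case NO it bears on every $b\in\R^p$.

\begin{condition}
\label{cond:RE}
There is a constant $\kappa>0$ such that $\norm{Xb}_2\ge\kappa\norm{b}_2$
whenever $J_{\tilde w}(b)\le5\tilde\Lambda\norm{b}_2$.
\end{condition}

From now on, $C$ denotes constants that depend only on the fixed parameters
$q$, $\epsilon$, $\rho$, $\tilde\rho$, $\kappa$ and $M$.

\begin{thm}
\label{thm:bound}
Under Assumption~\ref{ass:main} and Condition~\ref{cond:RE}, each of the three
procedures satisfies
\[
\Proba\big(\norm{X(\hat\beta-\beta^\star)}_\infty>\delta\big)\le C\eta.
\]
\end{thm}

This is proved in Appendix~\ref{app:bound}. When $\eta\to0$,
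inequality~\eqref{eq:W} in that proof also gives
$\norm{X(\hat\beta-\beta^\star)}_2^2+\norm{\hat\mu-\mu^\star}_2^2
=O_{\Proba}(\sigma^2D)$. We neither use nor reprove the estimation bounds of
\cite[Theorems~3.4--3.6]{V}, which are stated for other weights on $\mu$ and
do not assume bounded entries.

\section{FDR control and power for the detection of outliers}
\label{sec:fdr}

The observations declared to be outliers are those in
$\hat S=\supp(\hat\mu)$. The False Discovery Rate and the power are
\[
\mathrm{FDR}(\hat\mu)=\E\,\frac{\abs{\hat S\setminus S}}{\abs{\hat S}\vee1},
\qquad
\Pi(\hat\mu)=\E\,\frac{\abs{\hat S\cap S}}{\abs{S}},
\]
with $\Pi(\hat\mu)=1$ if $S$ is empty.

\begin{thm}
\label{thm:fdr}
Let Assumption~\ref{ass:main} and Condition~\ref{cond:RE} hold, let
$n\ge1/q$, and let
\begin{equation}
\label{eq:mumin}
\abs{\mu_i^\star}\ge\big(1+\rho(1+2\epsilon)\big)\,2\sigma\sqrt{\log n}
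\qquad\text{for all }i\in S.
\end{equation}
Then each of the three procedures satisfies
\[
\Pi(\hat\mu)\ge\Proba(S\subset\hat S)\ge1-C\eta,
\qquad \mathrm{FDR}(\hat\mu)\le q+C\eta.
\]
In particular, if $\eta\to0$ as $n\to\infty$, then $\Pi(\hat\mu)\to1$ and
$\limsup\mathrm{FDR}(\hat\mu)\le q$.
\end{thm}

The proof is in Appendix~\ref{app:fdr}. Let us check that this statement
contains \cite[Theorem~4.1]{V}. Assumption~\ref{ass:main}
and~\eqref{eq:mumin} are hypotheses of that theorem, so three points remain.

\paragraph{Procedures.} Those of~\cite{V} are the ones in
Table~\ref{tab:cases}, with $\tilde\rho=\rho\ge2(4+\sqrt2)$. In case L1 it is
assumed there that $\sqrt{\log p}\ge\rho(\log2)/4$, which implies $p\ge8$.

\paragraph{Design.} Take $\mu=0$ in the first inequality of
\cite[Condition~3.2]{V}. It becomes $\norm{Xb}_2^2\ge\kappa_1\norm{b}_2^2$. In
case NO this holds for all $b$, since the cone contains every pair $(b,0)$. In
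the other cases it holds whenever
$J_{\tilde w}(b)\le5\tilde w_p\sqrt{k_1}\norm{b}_2$, where
$k_1=16k\log p/\log2$ for L1 and $k_1=k\log(2ep/k)/\log2$ for SL1. In both
cases $\tilde\Lambda^2\le\tilde w_p^2k_1$ (use $k!\ge(k/e)^k$ for SL1). So
Condition~\ref{cond:RE} holds with $\kappa=\sqrt{\kappa_1}$.

\paragraph{Growth.} The three growth conditions of~\cite{V} are $pD/n\to0$ in
case NO and $D^2/n\to0$ in the other cases, that is, $\eta\to0$. Here we have
written the logarithms in full. In~\cite{V}, the quantities $s\log(2en/s)$ and
$k\log(2ep/k)$, which appear in the bounds and in the proof, are abbreviated
to the rates $s\log(n/s)$ and $k\log(p/k)$. The two forms agree up to
constants when $s/n$ and $k/p$ stay away from one.

\medskip
The other hypotheses of~\cite{V}, namely mutual incoherence and $s\to\infty$,
are not needed. Moreover, the factor $\rho$ in the penalty on $\mu$ can be
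lowered from $2(4+\sqrt2)$ to $1$.

\section{Conclusion}

In the mean-shift model, the FDR guarantee of SLOPE reduces to that of the BH
procedure. The reduction only asks that the error of the fitted values be
smaller than the margin left by the inflated weights. When the entries of the
design are bounded, the same margin is what allows one to prove this error
bound.

\appendix

\section{Technical inequalities}
\label{app:tech}

Let $v_1\ge\dots\ge v_m\ge0$. By the rearrangement inequality,
\begin{equation}
\label{eq:max}
J_v(x)=\max_\pi\sum_{j}v_j\abs{x_{\pi(j)}},
\end{equation}
where $\pi$ runs over the permutations, so $J_v$ is a seminorm. For the same
reason,
\begin{equation}
\label{eq:dual}
\abs{g}_{(j)}\le v_j\ \text{ for all }j
\quad\Longrightarrow\quad \ip{g}{x}\le J_v(x)\ \text{ for all }x.
\end{equation}

\begin{lem}
\label{lem:norm}
If $\abs{x}_0\le r\le m$ and $L=(\sum_{j\le r}v_j^2)^{1/2}$, then for all
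$h\in\R^m$,
\[
J_v(x)-J_v(x+h)\le2L\norm{h}_2-J_v(h).
\]
\end{lem}

\begin{proof}
Order the coordinates so that $\abs{x_1}\ge\dots\ge\abs{x_m}$ and
$\abs{h_{r+1}}\ge\dots\ge\abs{h_m}$. For $j>r$ we then have $x_j=0$ and
$\abs{h_j}\ge\abs{h}_{(j)}$. By~\eqref{eq:max},
\begin{align*}
J_v(x+h)&\ge\sum_{j\le r}v_j(\abs{x_j}-\abs{h_j})+\sum_{j>r}v_j\abs{h}_{(j)}\\
&=J_v(x)+J_v(h)-\sum_{j\le r}v_j(\abs{h_j}+\abs{h}_{(j)}).
\end{align*}
The last sum is at most $2L\norm{h}_2$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}
\label{lem:support}
Let $x$ minimize $\norm{z-x}_2^2+2J_v(x)$, and let $R=\abs{x}_0$. If $x_i=0$,
then $\abs{z_i}\le v_1$. If $x_i\ne0$, then $\abs{z_i}\ge v_R$.
\end{lem}

\begin{proof}
If $x_i=0$, replacing $x_i$ by $t$ increases the objective by at most
$t^2-2tz_i+2v_1\abs{t}$. This must be non-negative for all $t$, so
$\abs{z_i}\le v_1$. If $x_i\ne0$, replacing $x_i$ by $0$ decreases $J_v$ by at
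least $v_R\abs{x_i}$: in~\eqref{eq:max}, put the other $R-1$ non-zero entries
first, in decreasing order of modulus, and $x_i$ next. Hence
$2v_R\abs{x_i}\le z_i^2-(z_i-x_i)^2\le2\abs{z_i}\abs{x_i}$.
\end{proof}

\section{Results related to Gaussian vectors}
\label{app:gauss}

By homogeneity, we take $\sigma=1$ in the rest of the paper. The definition of
$\tau_i$ and the bound $\Proba(\abs{\xi_1}\ge t)\le e^{-t^2/2}$ give
\begin{equation}
\label{eq:tau}
\Proba(\abs{\xi_1}\ge\tau_i)=\frac{qi}{n},\qquad
\tau_i^2\le2\log\frac{n}{qi}.
\end{equation}

Fix $T\subset\{1,\dots,n\}$. Call a set $I\subset\{1,\dots,n\}$
\emph{$T$-consistent} if $\abs{\xi_i}\ge\tau_{\abs{I}}$ for all
$i\in I\setminus T$. Since $\tau$ is decreasing, a union of $T$-consistent
sets is $T$-consistent. So there is a largest one, $B_T$, and it depends only
on $(\xi_i)_{i\notin T}$. It is the rejection set of the BH procedure when the
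$p$-values indexed by $T$ are set to zero.

\begin{lem}
\label{lem:BH}
We have $\E\big[\abs{B_T\setminus T}/(\abs{B_T}\vee1)\big]\le q$. Moreover,
with probability at least $1-q$, we have $\abs{\xi}_{(j)}\le\tau_j$ for all
$j$.
\end{lem}

\begin{proof}
Fix $i\notin T$ and put $B'=B_{T\cup\{i\}}$. This set contains $B_T\cup\{i\}$
and is independent of $\xi_i$. If $i\in B_T$, then
$\abs{\xi_i}\ge\tau_{\abs{B_T}}\ge\tau_{\abs{B'}}$, so $B'$ is $T$-consistent
and $B'=B_T$. Conditioning on $B'$, we get
\[
\E\,\frac{\mathbf 1\{i\in B_T\}}{\abs{B_T}\vee1}
\le\E\,\frac{\mathbf 1\{\abs{\xi_i}\ge\tau_{\abs{B'}}\}}{\abs{B'}}=\frac qn.
\]
Summing over $i\notin T$ proves the first claim. For $T=\emptyset$ it reads
$\Proba(B_\emptyset\ne\emptyset)\le q$. This gives the second claim: if
$\abs{\xi}_{(j)}>\tau_j$, the indices of the $j$ largest $\abs{\xi_i}$ form an
$\emptyset$-consistent set.
\end{proof}

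The next proof uses the Gaussian Poincar\'e inequality
\cite[Section~3.7]{BLM}, in the following form: if $f:\R^n\to\R$ is
$1$-Lipschitz and $\xi\sim\mathcal N(0,I_n)$, then
$\operatorname{Var}f(\xi)\le1$.

\begin{lem}
\label{lem:noise}
Let the columns of $X$ have norm one. There are random variables
$Z,\tilde Z\ge0$ such that, for all $u\in\R^n$ and $b\in\R^p$,
\[
\ip{\xi}{u}\le J_\tau(u)+Z\norm{u}_2,\qquad
\ip{\xi}{Xb}\le\tfrac12J_{\tilde w}(b)+\tilde Z\norm{Xb}_2.
\]
They satisfy $\E Z^2\le1/(1-q)$, $\E\tilde Z^2\le p$ in case NO, and
$\E\tilde Z^2\le8$ in cases L1 and SL1.
\end{lem}

\begin{proof}
Let $Z$ and $\tilde Z$ be the Euclidean distances from $\xi$ to the sets
\[
K=\{\zeta:\ip{\zeta}{u}\le J_\tau(u)\text{ for all }u\},\qquad
\tilde K=\{\zeta:\ip{\zeta}{Xb}\le\tfrac12J_{\tilde w}(b)\text{ for all }b\},
\]
which are closed and contain $0$. The two inequalities follow by writing
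$\xi=\zeta+(\xi-\zeta)$, with $\zeta$ a nearest point. A distance is
$1$-Lipschitz, and $(\E Z)^2\le\Proba(Z>0)\,\E Z^2$ by the Cauchy--Schwarz
inequality. Therefore
\[
\Proba(\xi\in K)\,\E Z^2\le\operatorname{Var}Z\le1,
\]
and the same holds for $\tilde K$ and $\tilde Z$. By Lemma~\ref{lem:BH}
and~\eqref{eq:dual}, $\Proba(\xi\in K)\ge1-q$.

In case NO, $\tilde Z$ is the norm of the projection of $\xi$ on the range of
$X$, so $\E\tilde Z^2\le p$. In the other cases, put $g=X^\top\xi$. Each $g_j$
is standard normal, so $\E\exp(g_j^2/3)=\sqrt3$. By Markov's inequality,
$\sum_j\exp(g_j^2/3)\le2p$ with probability at least $1-\sqrt3/2>1/8$. On this
event $j\exp(\abs{g}_{(j)}^2/3)\le2p$ for all $j$, and thus
\[
\abs{g}_{(j)}\le\sqrt{3\log(2p/j)}\le\tilde w_j/2.
\]
(In case L1, $3\log(2p)\le4\log p$ because $p\ge8$.) By~\eqref{eq:dual},
$\Proba(\xi\in\tilde K)\ge1/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bound}}
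\label{app:bound}

Put $\hat b=\hat\beta-\beta^\star$ and $\hat u=\hat\mu-\mu^\star$. By
optimality in~\eqref{eq:est}, the residual $r=\xi-X\hat b-\hat u$ satisfies
$X^\top r\in\partial J_{\tilde w}(\hat\beta)$ and $r\in\partial J_w(\hat\mu)$.
The two subgradient inequalities, followed by Lemma~\ref{lem:norm}, give
\begin{align*}
\norm{X\hat b+\hat u}_2^2-\ip{\xi}{X\hat b+\hat u}
&\le J_{\tilde w}(\beta^\star)-J_{\tilde w}(\hat\beta)
   +J_w(\mu^\star)-J_w(\hat\mu)\\
&\le2\tilde\Lambda\norm{\hat b}_2-J_{\tilde w}(\hat b)
   +2\Lambda\norm{\hat u}_2-J_w(\hat u).
\end{align*}
We bound the noise term by Lemma~\ref{lem:noise}, and we use
\[
J_w(\hat u)\ge J_\tau(\hat u)+2\delta\norm{\hat u}_1,\qquad
\tilde\Lambda\norm{\hat b}_2\le
\frac{\tilde\Lambda}{\kappa}\norm{X\hat b}_2+\frac15J_{\tilde w}(\hat b).
\]
The first of these inequalities comes from~\eqref{eq:margin}. In the second,
the first term suffices if $\hat b$ lies in the cone of
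Condition~\ref{cond:RE}, and the second term suffices otherwise. With
$A=Z+2\Lambda$ and $\tilde A=\tilde Z+2\tilde\Lambda/\kappa$, we find that
$(b,u)=(\hat b,\hat u)$ satisfies
\begin{equation}
\label{eq:basic}
\norm{Xb+u}_2^2+2\delta\norm{u}_1+\tfrac1{10}J_{\tilde w}(b)
\le\tilde A\norm{Xb}_2+A\norm{u}_2.
\end{equation}

Now take $(b,u)=t(\hat b,\hat u)$, where $t$ is the largest number in $(0,1]$
for which $\norm{Xb}_\infty\le\delta$. Inequality~\eqref{eq:basic} remains
true, because its first term is multiplied by $t^2\le t$ and all the others by
$t$. Since $\abs{\ip{Xb}{u}}\le\delta\norm{u}_1$, its first two terms add up
to at least $\norm{Xb}_2^2+\norm{u}_2^2$. Its right-hand side is at most
$\frac12(W+\norm{Xb}_2^2+\norm{u}_2^2)$, where $W=A^2+\tilde A^2$. Hence
\begin{equation}
\label{eq:W}
\norm{Xb}_2^2+\norm{u}_2^2+\tfrac15J_{\tilde w}(b)\le W.
\end{equation}

Suppose that $\norm{X\hat b}_\infty>\delta$. Then
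$\delta=\norm{Xb}_\infty\le M\norm{b}_1/\sqrt n$. On the other hand,
\eqref{eq:W} gives
\[
\norm{b}_1\le
\begin{cases}
\sqrt p\,\norm{Xb}_2/\kappa\le\sqrt{pW}/\kappa&\text{in case NO,}\\[2pt]
J_{\tilde w}(b)\le5W&\text{in cases L1 and SL1, where }\tilde w_p\ge1.
\end{cases}
\]
So $W\ge\kappa^2\delta^2n/(M^2p)$ in case NO, and $W\ge\delta\sqrt n/(5M)$ in
the other cases. By Markov's inequality, it only remains to check that
$\E W\le CD$. From~\eqref{eq:tau} and $s!\ge(s/e)^s$,
\[
\Lambda^2\le2\rho^2(1+\epsilon)^2\,s\log\frac{en}{qs}\le CD.
\]
In the same way $\tilde\Lambda^2\le CD$, and $\E Z^2+\E\tilde Z^2\le CD$ by
Lemma~\ref{lem:noise}, since $D\ge1$. \qed

\section{Proof of Theorem~\ref{thm:fdr}}
\label{app:fdr}

Let $\mathcal E$ be the event on which $\norm{X\hat b}_\infty\le\delta$ and
$\norm{\xi}_\infty<2\sqrt{\log n}$. By Theorem~\ref{thm:bound}, a union bound
and $\eta\ge1/n$, we have $\Proba(\mathcal E^c)\le C\eta$. We claim that
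\begin{equation}
\label{eq:squeeze}
S\subset\hat S\subset B_S\qquad\text{on }\mathcal E.
\end{equation}
The vector $\hat\mu$ minimizes $\norm{z-\mu}_2^2+2J_w(\mu)$ for
$z=y-X\hat\beta=\mu^\star+\xi-X\hat b$, so Lemma~\ref{lem:support} applies to
it.

Let $i\in S$. Since $n\ge1/q$, we have $\tau_1\le2\sqrt{\log n}$
by~\eqref{eq:tau}. Together with~\eqref{eq:mumin} and
$\delta\le\rho\epsilon\tau_1$, this gives
\[
\abs{z_i}>\abs{\mu_i^\star}-2\sqrt{\log n}-\delta
\ge\rho(1+2\epsilon)\tau_1-\delta\ge w_1,
\]
and hence $i\in\hat S$. Next let $i\in\hat S\setminus S$.
By~\eqref{eq:margin},
\[
\abs{\xi_i}\ge\abs{z_i}-\delta\ge w_{\abs{\hat S}}-\delta
\ge\tau_{\abs{\hat S}}.
\]
So $\hat S$ is $S$-consistent, and \eqref{eq:squeeze} is proved.

The first inclusion in~\eqref{eq:squeeze} gives the bound on the power. Among
the sets $I$ that contain $S$, the proportion
$\abs{I\setminus S}/(\abs{I}\vee1)$ is a non-decreasing function of $\abs{I}$.
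By~\eqref{eq:squeeze} and Lemma~\ref{lem:BH},
\[
\mathrm{FDR}(\hat\mu)\le
\E\,\frac{\abs{B_S\setminus S}}{\abs{B_S}\vee1}+\Proba(\mathcal E^c)
\le q+C\eta,
\]
which completes the proof. \qed

\end{document}
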